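\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\ah}{\alpha}
\newcommand{\bt}{\beta}
\newcommand{\gm}{\gamma}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{{\mathbb E}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\LL}{{\cal L}}
\newcommand{\dist}{{\rm dist}}
\newcommand{\noi}{\noindent}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{\bf The fastest approximation rates for locally stationary random processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how well a random process on $[0,1]$ with
\[
 \E\{(X(t)-X(s))^2\}=c(t)|t-s|^{\ah(t)}\big(1+O(|t-s|^\delta)\big)
\]
can be approximated by linear methods. Let $0<\delta\le 2-\max\ah$, and let $\ah(\cdot)$, $c(\cdot)$ be positive and H\"older continuous of order greater than $\delta$. We prove that every method of rank $n$ has integrated mean square error at least of order
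\[
 \int_0^1 n^{-\bt(t)}\,dt,\qquad \bt(t)=\ah(t)\Big(1+\frac{2\ah(t)+1}{2\delta}\Big).
\]
We construct a Gaussian process for which $n$ point observations attain this order. It is stationary if $\ah$ and $c$ are constant. We also find the fastest rate of uniform approximation for Gaussian processes and, when $\ah$ is constant or has a power-type minimum, the least small deviation exponent. If the remainder is only $o(1)$, the error can decay arbitrarily fast. For stationary processes it can then beat any subexponential rate, but it cannot decay exponentially.
\end{abstract}

\noi{\bf Keywords:} locally stationary processes, variable smoothness, approximation numbers, sampling designs, small deviations.

\section{Introduction}

A standard way to specify the smoothness of a random process is to prescribe the variance of its small increments. This leads to the locally stationary processes of Berman \cite{Be}, and to their version with a variable index $\ah(t)$ from \cite{DK}. For Gaussian processes such information governs path regularity and high excursions. It also bounds approximation errors from above. Here we determine the lower bounds that it implies.

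Hashorva, Lifshits and Seleznjev \cite{HLS} considered an index with a unique minimum at zero, where $\ah(t)=\ah_0+bt^\gm+o(t^\gm)$. They obtained an integrated mean square error (IMSE) of order
\begin{equation}\label{hls}
 n^{-\ah_0}(\log n)^{-(\ah_0+1)/\gm}
\end{equation}
from $n$ observations, and showed that piecewise constant approximation cannot do better. For general linear methods, they argued that (\ref{hls}) is optimal for one example, a multifractional Brownian motion. The spectral asymptotics of Karol and Nazarov \cite{KN} later confirmed this. These results leave open what happens for other locally stationary processes.

We show that local stationarity does not even determine the power of $n$. Suppose that the relative remainder in the incremental variance is $O(|t-s|^\delta)$, where $\delta\le2-\max\ah$ and the parameters $\ah,c$ are H\"older of order greater than $\delta$. In the setting of (\ref{hls}), the fastest possible rate is then exactly
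\[
 n^{-\bt_0}(\log n)^{-1/\gm},\qquad \bt_0=\ah_0+\frac{\ah_0(2\ah_0+1)}{2\delta}.
\]
No process in the class admits a faster linear approximation, and some Gaussian process attains this rate from point observations.

For constant $\ah$ and $c$ the logarithm disappears, and the extremal process can be taken stationary. As an illustration, consider stationary Gaussian processes with $\E\{(X(t)-X(0))^2\}=|t|+O(t^2)$. For the Ornstein--Uhlenbeck process, the minimal IMSE is of order $n^{-1}$, and $-\log{\mathbb P}(\|X\|_{L_2}\le\eps)$ is of order $\eps^{-2}$. The extreme orders in this class turn out to be $n^{-5/2}$ and $\eps^{-4/5}$.

The familiar lower bounds use more information, such as the Sacks--Ylvisaker conditions or a spectral density (see \cite{Ri}), or concavity of the incremental variance or bounds on correlations of increments (see \cite{KLS,LS}). The closest earlier result is a lacunary example of Lifshits \cite{L99}, also presented in \cite{LS}. Its incremental variance lies between two multiples of $|t-s|^\ah$, while its small deviation function is $O(\log^2\eps)$. That example gives no asymptotic equivalence for the variance. Kahane \cite{Ka} and Talagrand \cite{Ta} approximated the Brownian and fractional Brownian helices in finite dimension with a fixed relative error.

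Several of our tools have known origins. The lower bound compares a trace with a Hilbert--Schmidt norm, as in \cite{KLS} and \cite{Al}. Lemma \ref{lem:samp} is the volume sampling bound of \cite{GS} in continuous form. The reuse of coordinates at distant scales in Theorem \ref{th:free} comes from Assouad \cite{As}. Our main construction replaces a continuous spectrum with a very sparse discrete one. It uses local quadrature rules in the spirit of \cite{Ha}, with shifts chosen so that the aliasing errors cancel as in Gauss sums.

Section \ref{se:not} fixes the notation and describes the construction. Section \ref{se:res} gives the approximation rates of the resulting processes. Matching lower bounds and consequences for small deviations are stated in Section \ref{se:opt}. The proofs are collected in Section \ref{se:pro}.

\section{Locally stationary processes and sparse spectra. Basic notation}\label{se:not}

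\subsection{Approximation problem setting}

All processes are real, centered and indexed by $[0,1]$, and $\|Y\|:=(\E Y^2)^{1/2}$. Fix continuous functions $\ah:[0,1]\to(0,2)$ and $c:[0,1]\to(0,\infty)$, with moduli of continuity $\omega_\ah$ and $\omega_c$. Put $\ah_0:=\min\ah$. The class $\LL$ of \emph{locally stationary} processes consists of all $X$ such that
\begin{equation}\label{ls}
 \|X(t)-X(s)\|^2=c(t)|t-s|^{\ah(t)}(1+o(1))\quad\mbox{uniformly as }|t-s|\to0.
\end{equation}
We write $X\in\LL_\delta$ if the term $o(1)$ is $O(|t-s|^\delta)$ uniformly. The following conditions will be used.
\smallskip

$(H_0)$ \ $\omega_\ah(r)\log(1/r)\to0$ as $r\to0$.

$(H_\delta)$ \ $0<\delta\le2-\max\ah$, and $\omega_\ah(r)+\omega_c(r)=O(r^\eta)$ for some $\eta>\delta$.

$(C)$ \ Zero is the only minimum point of $\ah$, and $\ah(t)=\ah_0+bt^\gm+o(t^\gm)$ as $t\to0$, with $b,\gm>0$.
\smallskip

\noi Interchanging $s$ and $t$ in (\ref{ls}) shows that $(H_0)$ is necessary for $\LL$ to be nonempty. Constant $\ah$ and $c$ satisfy $(H_\delta)$ for all $\delta\in(0,2-\ah]$.

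The minimal IMSE of a linear method of rank $n$ is
\[
 \ell_n(X)^2:=\inf_{\dim V\le n}\int_0^1\dist(X(t),V)^2\,dt=\sum_{j>n}\lambda_j .
\]
Here $V$ runs over subspaces of $L_2(\Omega)$, and $\lambda_1\ge\lambda_2\ge\dots$ are the covariance eigenvalues. The minimal IMSE $e_n(X)^2$ of linear recovery from $n$ observations is obtained by allowing only $V={\rm span}\{X(t_1),\dots,X(t_n)\}$.

\begin{lemma}\label{lem:samp}
If $X$ is continuous in quadratic mean, then $\ell_n\le e_n$ and $e_{2n}^2\le2\ell_n^2$.
\end{lemma}

A Gaussian process $X\in\LL$ has a continuous version. For it we also put
\[
 \ell_n^\infty(X)^2:=\inf\ \E\sup_t\Big|X(t)-\sum_{j=1}^n\xi_jf_j(t)\Big|^2,\qquad
 \varphi_p(\eps):=-\log{\mathbb P}\big(\|X\|_{L_p[0,1]}\le\eps\big).
\]
The infimum is over continuous functions $f_j$ and centered variables $\xi_j$ jointly Gaussian with $X$. Clearly $\ell_n\le\ell_n^\infty$ and $\varphi_2\le\varphi_\infty$.

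The letter $C$ denotes positive constants that may depend on $\ah(\cdot)$, $c(\cdot)$, $\delta$ and, in lower bounds, on $X$. We write $f\asymp g$ if $C^{-1}\le f/g\le C$.

\subsection{Construction of the processes}\label{se:con}

The frequencies will be the nodes of a special quadrature rule. For $0<\kappa\le1$, let
\[
 R_n(u):=\begin{cases} u^2n^{-7/2}, & 0\le u\le1,\\
 \min\{1,\ n^{-1/2}(u/n)^3,\ n^{-1/2}(u/n)^\kappa\}, & u>1.\end{cases}
\]
This function is non-decreasing. It satisfies $R_n(u)\le\min(1,u^2)$, and $R_n(Ku)\le K^3R_n(u)$ for $K\ge1$.

\begin{lemma}\label{lem:quad}
Fix $D\ge1$ and $0<\kappa\le1$. For every $n\ge1$ there is a nonnegative measure $\mu_n$ on $[0,D]$, consisting of at most $Cn$ atoms of total mass at most $C$, such that
\[
 \Big|\int w(x)(1-\cos ux)\,(\mu_n(dx)-dx)\Big|\le C\,\|w\|_{C^7}\,R_n(u)
\]
for all $u\ge0$ and all real $w\in C^7(\R)$ supported in $[0,D]$. Here $C$ depends only on $D$ and $\kappa$.
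\end{lemma}

The construction has two parameters: a sequence of positive integers $n_m$, $m\ge0$, and a \emph{dilation index} $\nu(\cdot)$. The latter is either $\nu\equiv1$ or
\begin{equation}\label{nu}
 \nu(t):=1+\frac{2\ah(t)+1}{2\delta}.
\end{equation}
The choice $\nu\equiv1$ is used only for Theorem \ref{th:free}. In both cases we put
\[
 \bt(t):=\ah(t)\nu(t),\quad \bt_0:=\min\bt,\quad h_m(t):=2^{-m\nu(t)},\quad \Phi_m(t):=\int_0^t\frac{ds}{h_m(s)},
\]
and we apply Lemma \ref{lem:quad} with $D:=2^{\max\nu}$ and $\kappa:=\ah_0/2$.

Fix $\chi\in C^\infty(\R)$ supported in $[-1,1]$ with $\sum_{m\in\Z}\chi(y-m)^2=1$. Let
\[
 J(a):=2\int_0^\infty\frac{1-\cos x}{x^{a+1}}\,dx,\qquad
 g(t,x):=\Big(\frac{c(t)}{J(\ah(t))\,x^{\ah(t)+1}}\Big)^{1/2}\chi\Big(\frac{\log_2x}{\nu(t)}\Big).
\]
The function $g(t,\cdot)$, extended by zero to $x\le0$, is smooth and supported in $[1/D,D]$. Put $b_m(t,x):=h_m(t)^{\ah(t)/2}g(t,x)$.

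Since $\ah$ and $c$ may be rough, we regularize these amplitudes. As $\Phi_m(1)\ge1$, we can split $[0,1]$ into cells on each of which $\Phi_m$ increases by an amount between $1$ and $2$. Let $a_m(\cdot,x)$ be the piecewise linear function that agrees with $b_m(\cdot,x)$ at the endpoints of the cells. Define
\begin{equation}\label{X}
\begin{split}
 X_m(t)&:=\sum_x\mu_{n_m}(\{x\})^{1/2}a_m(t,x)\big[\xi_{m,x}\cos(x\Phi_m(t))+\xi'_{m,x}\sin(x\Phi_m(t))\big],\\
 X(t)&:=\sum_{m\ge0}X_m(t).
\end{split}
\end{equation}
Within each \emph{block} $X_m$, the variables $\xi_{m,x},\xi'_{m,x}$ are independent and standard normal. There are at most $Cn_m$ of them. Different blocks are independent unless stated otherwise. If the blocks are independent and $\ah,c$ are constant, then $X$ is stationary.

\section{Main results}\label{se:res}

\subsection{Power remainder}

\begin{theorem}\label{th:main}
Assume $(H_\delta)$. Let $X$ be the Gaussian process $(\ref{X})$ with $\nu$ given by $(\ref{nu})$ and $n_m=2^m$. Then $X\in\LL_\delta$ and, for $n\ge2$,
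\[
 \ell_n(X)^2\le e_n(X)^2\le C\int_0^1n^{-\bt(t)}\,dt,\qquad
 \ell_n^\infty(X)^2\le C\,n^{-\bt_0}\log n .
\]
If $\ah$ and $c$ are constant, then $X$ is stationary.
\end{theorem}

\noi{\bf Remark 1.} We always have $\bt_0>\ah_0$. Thus, under $(C)$, linear recovery of this process from point observations improves on the best piecewise constant rate (\ref{hls}) by a power of $n$.

\subsection{No prescribed remainder}

\begin{theorem}\label{th:free}
{\rm(a)} Assume $(H_0)$. For every positive sequence $(r_n)$ there is a Gaussian process $X\in\LL$ such that $e_n(X)\le r_n$ and $\ell_n^\infty(X)\le r_n$ for all large $n$.

{\rm(b)} If $\ah$ and $c$ are constant and $\log r_n=o(n)$, then $X$ in {\rm(a)} can be chosen stationary.

{\rm(c)} Let $\ah$ and $c$ be constant, and let $\Lambda(\eps)\to\infty$ as $\eps\to0$. Then there is a stationary Gaussian process $X\in\LL$ with $\varphi_\infty(\eps)\le\Lambda(\eps)\log^2\eps$ for all small $\eps$.
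\end{theorem}

\noi{\bf Remark 2.} In particular, $\LL$ is nonempty exactly when $(H_0)$ holds. In that case no lower approximation rate holds for all its members.

\section{Optimality}\label{se:opt}

\subsection{Optimality of the rate for a power remainder}

Both rates in Theorem \ref{th:main} are the best possible, including the logarithmic factors. In this subsection $\bt=\ah\nu$ with $\nu$ from (\ref{nu}).

\begin{theorem}\label{th:low}
Assume $(H_\delta)$. Every $X\in\LL_\delta$, Gaussian or not, satisfies
\[
 e_n(X)^2\ge\ell_n(X)^2\ge C^{-1}\int_0^1n^{-\bt(t)}\,dt,\qquad n\ge2 .
\]
If $X$ is Gaussian, then also $\ell_n^\infty(X)^2\ge C^{-1}n^{-\bt_0}\log n$.
\end{theorem}

\begin{corollary}\label{cor}
Assume $(H_\delta)$. Let either $(C)$ hold or $\ah$ be constant, and in the latter case put $1/\gm:=0$. Then every $X\in\LL_\delta$ satisfies
\[
 e_n(X)^2\ge\ell_n(X)^2\ge C^{-1}n^{-\bt_0}(\log n)^{-1/\gm},\qquad n\ge2,
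\]
and every Gaussian $X\in\LL_\delta$ satisfies, for small $\eps$,
\[
 \varphi_\infty(\eps)\ge\varphi_2(\eps)\ge C^{-1}\eps^{-2/\bt_0}|\log\eps|^{-1/(\gm\bt_0)} .
\]
For the process of Theorem \ref{th:main}, the quantities $e_n^2$, $\ell_n^2$ and $\varphi_2$ have exactly these orders, and $\varphi_\infty(\eps)\le C\eps^{-2/\bt_0}|\log\eps|^{1/\bt_0}$.
\end{corollary}

\noi{\bf Remark 3.} The least small deviation exponent is therefore $2/\bt_0$ in both norms. For $\varphi_\infty$ we do not determine the extremal logarithmic factor.

\subsection{Optimality in the class of stationary processes}

The restrictions in parts (b) and (c) of Theorem \ref{th:free} cannot be removed.

\begin{proposition}\label{pr:stat}
Let $\ah$ and $c$ be constant, and let $X\in\LL$ be stationary in the wide sense. Then $\log\ell_n(X)=o(n)$. If $X$ is Gaussian, then $\varphi_2(\eps)/\log^2\eps\to\infty$ as $\eps\to0$.
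\end{proposition}

\section{Proofs}\label{se:pro}

\noi{\em Proof of Lemma \ref{lem:samp}:}

\noi The first inequality is immediate. Let $G_r(t_1,\dots,t_r)$ be the Gram determinant of $X(t_1),\dots,X(t_r)$, and let $E_r$ be the $r$-th elementary symmetric function of $(\lambda_j)$. Mercer's theorem and the Cauchy--Binet formula give $\int G_r=r!\,E_r$. Moreover,
\[
 G_{r+1}(t_1,\dots,t_r,t)=G_r(t_1,\dots,t_r)\,\dist\big(X(t),{\rm span}\{X(t_i)\}\big)^2 .
\]
Integration yields $e_r^2E_r\le(r+1)E_{r+1}$. Any set of $r+1$ indices has at least $r+1-n$ elements greater than $n$, so $(r+1-n)E_{r+1}\le E_r\ell_n^2$.

Take $r=2n$. If $E_r>0$, the claim follows. If $E_r=0$, the values of $X$ span fewer than $2n$ dimensions, and $e_{2n}=0$. \hfill$\Box$
\bigskip

\noi{\em Proof of Lemma \ref{lem:quad}:}

\noi Choose an odd prime $p\in(n,4n]$.

\emph{Step 1. Choice of shifts.} We find real numbers $y_k$, $k\in\Z$, such that
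\begin{equation}\label{flat}
 \Big|\sum_kW(k/p)\,e^{2\pi ily_k+ivk}\Big|\le C\|W\|_{C^2}\sqrt p\ |l|^\kappa
\end{equation}
for all integers $l\ne0$, all $v\in\R$, and all complex $W\in C^2(\R)$ supported in $[-1,D+1]$.

Suppose that $p$ does not divide $l$. Quadratic Gauss sums have modulus $\sqrt p$, so $e^{2\pi ilk^2/p}=\sum_{r=0}^{p-1}\gm_re^{2\pi irk/p}$ with $|\gm_r|=p^{-1/2}$. The trivial bound and two summations by parts give
\[
 \Big|\sum_kW(k/p)e^{i\theta k}\Big|\le\frac{Cp\,\|W\|_{C^2}}{(1+p\,\dist(\theta,2\pi\Z))^2}.
\]
Summing over $\theta=v+2\pi r/p$, we get
\begin{equation}\label{gauss}
 \Big|\sum_kW(k/p)\,e^{2\pi ilk^2/p+ivk}\Big|\le C\|W\|_{C^2}\sqrt p .
\end{equation}

Put $y_k:=(k^2+U_k)/p$, where the $U_k$ are independent and uniform on $[0,1]$. If $0<|l|\le\sqrt p$, the sums in (\ref{flat}) and (\ref{gauss}) differ by at most $C|l|\sup|W|$. So (\ref{flat}) holds for these $l$, whatever the values of $U_k$.

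Let $|l|>\sqrt p$. We have $\E e^{2\pi ily_k}=\theta_le^{2\pi ilk^2/p}$, where $|\theta_l|\le1$, and $\theta_l=0$ if $p$ divides $l$. Thus (\ref{gauss}) bounds the expectation of the sum in (\ref{flat}). For the fluctuation, consider
\[
 P_l(v):=\sum_{-p\le k\le(D+1)p}\big(e^{2\pi ily_k}-\E e^{2\pi ily_k}\big)e^{ivk}.
\]
By Hoeffding's inequality, for a large constant $C_1$ and each fixed $v$,
\[
 {\mathbb P}\big(|P_l(v)|>C_1\sqrt{p\log|l|}\,\big)\le4|l|^{-10}.
\]
Apply this at $p^2\le l^4$ equally spaced points of the period, for every $|l|>\sqrt p$. The total probability is at most $\sum_{|l|\ge2}4l^{-6}<1$. Since $|P_l'|\le Cp^2$, some realization satisfies $\sup_v|P_l(v)|\le C\sqrt{p\log|l|}$ for all these $l$. Fix such a realization.

Write $W(t)=\int\widehat W(\xi)e^{i\xi t}d\xi$, where $\int|\widehat W|\le C\|W\|_{C^2}$. The fluctuation of the sum in (\ref{flat}) equals $\int\widehat W(\xi)P_l(v+\xi/p)\,d\xi$. This proves (\ref{flat}).

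\emph{Step 2. The measure.} Let $B$ be the threefold convolution of the indicator of $[-\frac12,\frac12]$. It is supported in $[-\frac32,\frac32]$, and
\[
 \sum_{k\in\Z}B(x-k)=1,\qquad S(v):=\int B(x)e^{ivx}dx=\Big(\frac{\sin(v/2)}{v/2}\Big)^3 .
\]
Let $\mu_n$ be the restriction to $[0,D]$ of the measure that, for each $j,k\in\Z$, puts mass $p^{-1}B(j+y_k-k)$ at the point $(j+y_k)/p$. Each $k$ gives at most three atoms, of total mass $1/p$. Only $k\in[-2,Dp+2]$ contribute on $[0,D]$. This gives the bounds on the mass and on the number of atoms.

\emph{Step 3. The error.} Let $f(x):=w(x)e^{iux}$. Poisson summation in $j$ gives
\[
 \int f\,d\mu_n=\frac1p\sum_{l\in\Z}\sum_ke^{2\pi ily_k}\int B(x)e^{-2\pi ilx}f\Big(\frac{x+k}p\Big)dx .
\]
The term $l=0$ equals $\int f\,dx$. Hence
\[
 \int f\,d\mu_n-\int f\,dx=\frac1p\sum_{l\ne0}\sum_kW_l(k/p)\,e^{2\pi ily_k+iuk/p},
\]
where
\[
 W_l(t):=\int B(x)e^{i(u/p-2\pi l)x}w(t+x/p)\,dx
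 =\int\widehat w(\xi)\,S\Big(\frac{u+\xi}p-2\pi l\Big)e^{i\xi t}d\xi .
\]
The first expression shows that $W_l$ is supported in $[-1,D+1]$, and the second bounds its $C^2$ norm. By (\ref{flat}),
\[
 \Big|\int f\,d\mu_n-\int f\,dx\Big|\le\frac C{\sqrt p}\int(1+|\xi|)^2|\widehat w(\xi)|\,T\Big(\frac{u+\xi}p\Big)d\xi,
\]
with $T(v):=\sum_{l\ne0}|l|^\kappa|S(v-2\pi l)|$.

For $|v|\le\pi$ and $l\ne0$ we have $|S(v-2\pi l)|\le C|v|^3|l|^{-3}$. For all $v$ we have $|S(v)|\le C(1+|v|)^{-3}$. Therefore $T(v)\le C\min(|v|^3,|v|^\kappa)$. Put $z:=(1+u)/n$. Then $|u+\xi|/p\le z(1+|\xi|)$ and $|\widehat w(\xi)|\le C\|w\|_{C^7}(1+|\xi|)^{-7}$, so
\begin{equation}\label{exp}
 \Big|\int w(x)e^{iux}(\mu_n(dx)-dx)\Big|\le C\|w\|_{C^7}\,n^{-1/2}\min(z^3,z^\kappa).
\end{equation}

For $u>1$, the lemma follows from (\ref{exp}) at frequencies $0$ and $u$, together with the bound on the mass. For $u\le1$, apply (\ref{exp}) at frequency $0$ to the function $w(x)(1-\cos ux)$, whose $C^7$ norm is at most $Cu^2\|w\|_{C^7}$. \hfill$\Box$
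\bigskip

The next lemma covers both choices of $\nu$ and does not use independence between blocks. Put
\[
 F_t(u):=2\int g(t,x)^2(1-\cos ux)\,dx .
\]
Taylor's formula for $u\le1$ and integration by parts for $u>1$ give
\begin{equation}\label{F}
 F_t(u)+u|F_t'(u)|\le C\min(1,u^2).
\end{equation}
Let $\tau(r):=\omega_\ah(r)\log(e/r)+\omega_c(r)$ for $0<r\le1$. Under $(H_0)$, this function is bounded and tends to zero as $r\to0$.

\begin{lemma}\label{lem:block}
Assume $(H_0)$. Then
\begin{equation}\label{size}
 \|X_m(t)\|\le C2^{-m\bt(t)/2},\qquad \big\|\sup_t|X_m(t)|\big\|\le C\sqrt{m+1}\ 2^{-m\bt_0/2}.
\end{equation}
Let $0<\rho:=|t-s|\le1/2$. Write $\ah=\ah(t)$, $h_m=h_m(t)$, $u_m:=\rho/h_m$, $\Delta_m:=X_m(t)-X_m(s)$, and $M:=\lceil(2+2/\bt_0)\log_2(1/\rho)\rceil$. Then, uniformly in $s$ and $t$,
\begin{equation}\label{sum}
 \sum_{m>M}\|\Delta_m\|\le C\rho,\qquad \sum_{m=0}^Mh_m^\ah F_t(u_m)=c(t)\rho^\ah+O(\rho^2).
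\end{equation}
For $0\le m\le M$, with $\tau_m:=\tau(\rho)+\tau(h_m)$,
\begin{equation}\label{block}
 \big|\,\|\Delta_m\|^2-h_m^\ah F_t(u_m)\big|\le Ch_m^\ah\big[\tau_m\min(1,u_m^2)+R_{n_m}(u_m)\big].
\end{equation}
The constants do not depend on the sequence $(n_m)$.
\end{lemma}

\noi{\em Proof:}

\noi Let $|\cdot|_7$ denote the $C^7$ norm in $x$. The function $g$ depends smoothly on the values $\ah(t)$ and $c(t)$. Hence, whenever $|t-t'|\le r$ and $(m+1)\omega_\ah(r)$ is bounded,
\begin{equation}\label{slow}
\begin{split}
 |\log(h_m(t')/h_m(t))|&\le Cm\,\omega_\ah(r),\\
 |b_m(t',\cdot)-b_m(t,\cdot)|_7&\le Ch_m(t)^{\ah(t)/2}\big[(m+1)\omega_\ah(r)+\omega_c(r)\big],
\end{split}
\end{equation}
and also $h_m(t')^{\ah(t')}\asymp h_m(t)^{\ah(t)}$.

Since $\Phi_m'\ge2^m$, the cells have length at most $2^{1-m}$. By $(H_0)$, the bounds (\ref{slow}) apply on each cell. So a cell containing $t$ has length $\asymp h_m(t)$. Moduli of continuity are subadditive, and $m+1\le C\log(e/h_m(t))$. It follows that
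\begin{equation}\label{interp}
 |a_m(t,\cdot)-b_m(t,\cdot)|_7+h_m(t)\,|\partial_ta_m(t,\cdot)|_7\le Ch_m(t)^{\ah(t)/2}\tau(h_m(t)),
\end{equation}
with one-sided derivatives at the endpoints of cells. This gives the first bound in (\ref{size}). It also gives $\|X_m(t)-X_m(t')\|\le C2^{-m\bt_0/2}D^m|t-t'|$ for all $t,t'$. Dudley's entropy bound then yields the second bound in (\ref{size}). In particular, the series (\ref{X}) converges uniformly almost surely.

The first part of (\ref{sum}) follows from (\ref{size}) and the choice of $M$. For the second part, substitute $x=h_my$ to obtain
\[
 \sum_{m\in\Z}h_m^\ah F_t(u_m)=\frac{2c(t)}{J(\ah)}\int_0^\infty\sum_{m\in\Z}\chi\Big(\frac{\log_2y}{\nu(t)}-m\Big)^2\,\frac{1-\cos\rho y}{y^{\ah+1}}\,dy=c(t)\rho^\ah .
\]
By (\ref{F}), the terms with $m<0$ or $m>M$ contribute $O(\rho^2)$.

Let $m\le M$. Then $(m+1)\omega_\ah(\rho)\le C\tau(\rho)$, so (\ref{slow}) applies on the interval between $s$ and $t$. Thus $v:=|\Phi_m(t)-\Phi_m(s)|$ satisfies $|\log(v/u_m)|\le C\tau(\rho)$. By (\ref{slow}) and (\ref{interp}),
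\begin{gather*}
 |a_m(t,\cdot)-b_m(t,\cdot)|_7+|a_m(s,\cdot)-b_m(t,\cdot)|_7\le Ch_m^{\ah/2}\tau_m,\\
 |a_m(t,\cdot)-a_m(s,\cdot)|_7\le Ch_m^{\ah/2}\tau_m\min(1,u_m).
\end{gather*}
Now
\[
 \|\Delta_m\|^2=\int\Big[(a_m(t,x)-a_m(s,x))^2+2a_m(t,x)a_m(s,x)(1-\cos vx)\Big]\mu_{n_m}(dx).
\]
The first term contributes at most $Ch_m^\ah\tau_m\min(1,u_m^2)$. In the second term, replacing $\mu_{n_m}(dx)$ by $dx$ costs at most $Ch_m^\ah R_{n_m}(u_m)$, by Lemma \ref{lem:quad}. We then replace $a_m(t,x)a_m(s,x)$ by $b_m(t,x)^2$, which produces $h_m^\ah F_t(v)$. Finally we replace $v$ by $u_m$, using (\ref{F}). Each of the last two steps costs at most $Ch_m^\ah\tau_m\min(1,u_m^2)$. \hfill$\Box$
\bigskip

\noi{\em Proof of Theorem \ref{th:main}:}

\noi We keep the notation of Lemma \ref{lem:block} and write $\nu=\nu(t)$. The blocks are independent and $\rho^2\le\rho^{\ah+\delta}$. To show that $X\in\LL_\delta$, it therefore suffices to prove that the right-hand sides of (\ref{block}) sum to $O(\rho^{\ah+\delta})$.

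Fix $\delta'\in(\delta,\eta)$, so that $\tau(r)\le Cr^{\delta'}$. Since $u^2\le u^{\ah+\delta}$ for $u\le1$,
\[
 \sum_{m\ge0}h_m^\ah\tau_m\min(1,u_m^2)\le C\rho^{\delta'}\sum_{h_m<\rho}h_m^\ah+C\rho^{\ah+\delta}\sum_{m\ge0}h_m^{\delta'-\delta}\le C\rho^{\ah+\delta}.
\]

For the quadrature errors, note that $h_m=n_m^{-\nu}$ and that (\ref{nu}) gives
\begin{equation}\label{bal}
 \delta\nu=\ah+\delta+\tfrac12,\qquad \ah\nu+\tfrac12=(\nu-1)(\ah+\delta).
\end{equation}
If $u_m\le1$, then
\[
 h_m^\ah R_{n_m}(u_m)\le h_m^\ah u_m^{\ah+\delta}n_m^{-7/2}=\rho^{\ah+\delta}n_m^{\ah+\delta-3}\le\rho^{\ah+\delta}\,2^{-m}.
\]
If $u_m>1$, put $z_m:=u_m/n_m=\rho\,n_m^{\nu-1}$. By (\ref{bal}), we have $h_m^\ah n_m^{-1/2}=(\rho/z_m)^{\ah+\delta}$. Hence
\[
 h_m^\ah R_{n_m}(u_m)\le\rho^{\ah+\delta}\min\big(z_m^{3-\ah-\delta},\ z_m^{\kappa-\ah-\delta}\big)\le\rho^{\ah+\delta}\min(z_m,z_m^{-\delta}).
\]
The $z_m$ form a geometric progression with ratio $2^{\nu-1}\ge2^{1/(2\delta)}$. So these bounds also sum to at most $C\rho^{\ah+\delta}$, and $X\in\LL_\delta$.

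The blocks with $m<k$ involve at most $C2^k$ random variables. By (\ref{size}), the remainder $Y_k:=\sum_{m\ge k}X_m$ satisfies
\[
 \|Y_k(t)\|^2\le C2^{-k\bt(t)},\qquad \E\sup_tY_k(t)^2\le C(k+1)2^{-k\bt_0}.
\]
Taking $2^k$ to be a small multiple of $n$, up to a factor of two, gives the bounds for $\ell_n$ and $\ell_n^\infty$. Lemma \ref{lem:samp} gives the bound for $e_n$. \hfill$\Box$
\bigskip

\noi{\em Proof of Theorem \ref{th:free}:}

\noi Take $\nu\equiv1$ and a non-decreasing sequence $n_m\to\infty$. We allow the blocks to share random variables, subject to the following condition:
\begin{equation}\label{ind}
 \mbox{for each $j$, the blocks $X_m,\dots,X_{m+j}$ are independent for all large $m$.}
\end{equation}

We first show that every such $X$ belongs to $\LL$. Here $u_m=2^m\rho$. Put $\sigma:=\min(\ah_0,2-\max\ah)$. By (\ref{F}) and (\ref{block}),
\[
 \|\Delta_m\|^2+h_m^\ah F_t(u_m)\le C\rho^\ah\min(u_m,1/u_m)^\sigma,\qquad m\le M.
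\]
Fix $K>1$ and call $m$ \emph{central} if $1/K\le u_m\le K$. By the last bound and (\ref{sum}), the sum of the non-central $\Delta_m$ has norm at most $CK^{-\sigma/2}\rho^{\ah/2}+C\rho$.

As $\rho\to0$, the central indices tend to infinity, do not exceed $M$, and are bounded in number. The corresponding blocks become independent by (\ref{ind}), and for them $\tau_m\to0$ and $R_{n_m}(u_m)\le R_{n_m}(K)\to0$. By (\ref{sum}) and (\ref{block}), the sum of the central $\Delta_m$ has variance $c(t)\rho^\ah(1+O(K^{-\sigma})+o(1))$, uniformly in $t$. Letting $K\to\infty$ proves (\ref{ls}).

In (a) and (b) it suffices to bound $\ell_n^\infty$. Indeed, by Lemma \ref{lem:samp}, we may then apply the result to the sequence $\frac12\min(r_n,r_{2n},r_{2n+1})$. By (\ref{size}),
\begin{equation}\label{tail}
 \Big\|\sup_t\Big|\sum_{m\ge k}X_m(t)\Big|\Big\|\le C_1\,2^{-k\ah_0/3},
\end{equation}
with $C_1$ independent of $(n_m)$. Fix an integer $C_2$ such that block $m$ uses at most $C_2n_m$ variables.

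(a) Take independent sequences of independent standard normal variables, one sequence for each pair of integers. Let block $m$ use an initial segment of the sequence labelled $(n_m,\ m\bmod n_m)$. Then $X$ is Gaussian and (\ref{ind}) holds. The blocks with $n_m\le L$ use at most $C_2L^3$ variables in total, however many such blocks there are.

Choose integers $0=k_0<k_1<\dots$ such that
\[
 C_12^{-k_L\ah_0/3}\le\min\{r_n:\ n\le C_2(L+1)^3\},\qquad L\ge1,
\]
and put $n_m:=L$ for $k_{L-1}\le m<k_L$. Then (\ref{tail}) gives $\ell_n^\infty\le r_n$ whenever $C_2L^3\le n\le C_2(L+1)^3$.

(b) Take independent blocks, so that $X$ is stationary. Since $\log r_n=o(n)$, there are positive integers $k(n)\to\infty$ with $k(n)=o(n)$ and $C_12^{-k(n)\ah_0/3}\le r_n$. Put
\[
 n_m:=\max\Big\{1,\ \Big\lfloor\inf_{n:\,k(n)\ge m}\frac n{C_2k(n)}\Big\rfloor\Big\}.
\]
This sequence is non-decreasing and tends to infinity. For large $n$, the blocks with $m<k(n)$ use at most $C_2k(n)n_{k(n)}\le n$ variables. Now apply (\ref{tail}).

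(c) Again take independent blocks, with $n_m\le m+1$. By (\ref{tail}), there is $k=k(\eps)\asymp|\log\eps|$, independent of $(n_m)$, such that $\sup_t|\sum_{m\ge k}X_m(t)|\le\eps/2$ with probability at least $1/2$.

The sum of the other blocks has the form $\sum_{i\le N}\xi_if_i(t)$, where $N\le C_2kn_k$ and $\sum_if_i(t)^2\le C$. It is uniformly bounded by $\eps/2$ if all $|\xi_i|\le\eps/(C\sqrt N)$. By independence, for small $\eps$,
\[
 \varphi_\infty(\eps)\le\log2+N\log(C\sqrt N/\eps)\le Cn_{k(\eps)}\log^2\eps .
\]
It remains to let $n_m$ grow so slowly that $Cn_{k(\eps)}\le\Lambda(\eps)$ for small $\eps$. \hfill$\Box$
\bigskip

\noi{\em Proof of Theorem \ref{th:low}:}

\noi Fix a subspace $V$ with $\dim V\le n$ and a point $t\in[0,1]$. Put
\[
 \ah=\ah(t),\qquad q:=2n+2,\qquad h:=\theta q^{-\nu(t)},\qquad L:=qh\le\theta,
\]
where the small constant $\theta$ will be chosen independently of $n$, $t$ and $V$. Let $I_t$ be an interval of length $L$ that is relatively open in $[0,1]$ and contains $t$.

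Let $x,y\in I_t$ and $r:=|x-y|>0$. For small $\theta$, the mean value theorem gives
\[
 |r^{\ah(x)}-r^\ah|\le CL^\eta\,r^{\ah-CL^\eta}|\log r|\le CL^{\ah+\eta}|\log L|\le CL^{\ah+\delta}.
\]
Together with the H\"older condition on $c$ and the definition of $\LL_\delta$, this yields
\begin{equation}\label{freeze}
 \big|\,\|X(x)-X(y)\|^2-c(t)|x-y|^\ah\big|\le C_1L^{\ah+\delta},\qquad x,y\in I_t,
\end{equation}
where $C_1$ does not depend on $\theta$.

Take points $x_j=x_0+jh\in I_t$, $0\le j<q$, and consider the matrices
\[
 A_{jk}:=-\tfrac12\|X(x_j)-X(x_k)\|^2,\qquad A^0_{jk}:=-\tfrac12c(t)|x_j-x_k|^\ah .
\]
If $a\in\R^q$ and $\sum a_j=0$, then $a^{\top}Aa=\|\sum a_jX(x_j)\|^2$ and
\[
 a^{\top}A^0a=\frac{c(t)h^\ah}{J(\ah)}\int_0^\infty\Big|\sum_ja_je^{ijy}\Big|^2\frac{dy}{y^{\ah+1}}\ge\frac{c(t)h^\ah}{J(\ah)\pi^\ah}\,|a|^2\ge C_2^{-1}h^\ah|a|^2 .
\]
Here we kept only the integral over $[0,\pi]$.

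Let $Z$ be the space of all $a\in\R^q$ such that $\sum a_j=0$ and $\sum a_jX(x_j)$ is orthogonal to $V$. Its dimension $d$ is at least $q-n-1=q/2$. Let $P$ be the orthogonal projection onto $Z$. Let $Y_j$ be the component of $X(x_j)$ orthogonal to $V$. For $a\in Z$ we have $\sum a_jX(x_j)=\sum a_jY_j$, so the quadratic form of $A$ agrees on $Z$ with that of the Gram matrix of $(Y_j)$. Hence
\[
 \sum_j\dist(X(x_j),V)^2\ge{\rm tr}(PA)\ge{\rm tr}(PA^0)-\|P\|_{HS}\|A-A^0\|_{HS}.
\]
Now ${\rm tr}(PA^0)\ge C_2^{-1}dh^\ah$ and $\|P\|_{HS}=\sqrt d$, while $\|A-A^0\|_{HS}\le C_1qL^{\ah+\delta}$ by (\ref{freeze}). Using $d\ge q/2$ and (\ref{bal}), we obtain
\[
 \sum_j\dist(X(x_j),V)^2\ge dh^\ah\big(C_2^{-1}-\sqrt2\,C_1q^{\ah+\delta+1/2}h^\delta\big)=dh^\ah\big(C_2^{-1}-\sqrt2\,C_1\theta^\delta\big).
\]
Fix $\theta$ so that the last bracket is at least $1/(2C_2)$. Integrating over $x_0$ in the initial part of $I_t$ of length $h$ gives
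\begin{equation}\label{local}
 \int_{I_t}\dist(X(x),V)^2dx\ge C^{-1}|I_t|\,n^{-\bt(t)} .
\end{equation}

Since $L\le q^{-1/(2\delta)}$, the product $L^\eta\log n$ is bounded. Thus $n^{-\bt(x)}\asymp n^{-\bt(t)}$ for $x\in I_t$. The intervals $I_t$ cover $[0,1]$, and a minimal finite subcover contains each point at most twice. Summing (\ref{local}) over this subcover proves the lower bound for $\ell_n$.

Now let $X$ be Gaussian. Apply (\ref{local}) at a minimum point of $\bt$, with $2n$ in place of $n$. We get a number $r=C^{-1}n^{-\bt_0/2}$ such that
\begin{equation}\label{width}
 \sup_x\dist(X(x),V)>r\qquad\mbox{whenever }\dim V\le2n .
\end{equation}
Let $Y=X-\sum_{j\le n}\xi_jf_j$ be the error of any admissible approximation. Choose $t_1,\dots,t_{n+1}$ successively, obtaining $t_i$ from (\ref{width}) with $V$ spanned by $\xi_1,\dots,\xi_n$ and $Y(t_1),\dots,Y(t_{i-1})$. Then $\|Y(t_i)-Y(t_j)\|>r$ for $i\ne j$. Sudakov's minoration gives $\E\sup|Y|\ge C^{-1}r\sqrt{\log n}$, which is the bound for $\ell_n^\infty$. \hfill$\Box$
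\bigskip

\noi{\em Proof of Corollary \ref{cor}:}

\noi Under $(C)$, zero is the only minimum point of $\bt$, and $\bt(t)-\bt_0\asymp t^\gm$. Therefore $\int_0^1n^{-\bt(t)}dt\asymp n^{-\bt_0}(\log n)^{-1/\gm}$. For constant $\ah$ this is trivial. The claims on $\ell_n$ and $e_n$ now follow from Theorems \ref{th:main} and \ref{th:low}.

For Gaussian $X$ and $u>0$, the exponential Chebyshev inequality gives
\begin{equation}\label{cheb}
 \varphi_2(\eps)\ge\tfrac12\sum_j\log(1+2u\lambda_j)-u\eps^2\ge\tfrac12\sum_j\min(1,u\lambda_j)-u\eps^2 .
\end{equation}
The last sum equals $k+u\ell_k^2$ for some $k\ge0$. If $2\eps\le\ell_n$ and $u=n/(4\eps^2)$, this is at least $n$, whether $k\ge n$ or $k<n$. Thus $\varphi_2(\eps)\ge n/4$ whenever $2\eps\le\ell_n$. Inverting the lower bound for $\ell_n$ gives the lower bound for $\varphi_2$.

For the upper bounds we use the following theorem of Li and Linde \cite{LL}. If the $\ell$-numbers of a centered Gaussian vector in a separable Banach space are $O(n^{-a}(\log n)^{a'})$, with $a>0$ and $a'\in\R$, then its small deviation function is $O(\eps^{-1/a}|\log\eps|^{a'/a})$. We apply it with $a=\bt_0/2$, taking $a'=-1/(2\gm)$ in $L_2[0,1]$ and $a'=1/2$ in $C[0,1]$. \hfill$\Box$
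\bigskip

\noi{\em Proof of Proposition \ref{pr:stat}:}

\noi Let $Q$ be the spectral measure of $X$. It is finite and symmetric, and $2\int(1-\cos ty)\,Q(dy)\sim c|t|^\ah$ as $t\to0$. Since $0<\ah<2$, Pitman's Tauberian theorem \cite{Pi} gives $Q((y,\infty))\sim c'y^{-\ah}$ as $y\to\infty$, with $c'>0$.

Fix $q>1$. The constants $C$ below may depend on $q$. For large $j$, the interval $(q^{2j},q^{2j+1}]$ has mass at least $C^{-1}q^{-2\ah j}$. So it contains an interval $I_j$ of length at most one with $Q(I_j)\ge C^{-1}q^{-2(\ah+1)j}$. Put
\[
 f_j(t):=\frac1{Q(I_j)}\int_{I_j}e^{ity}\,Q(dy),\qquad 0\le t\le1 .
\]
Then $|f_j(t)|\ge\cos1>1/2$. For $j\ne k$, the inner products in $L_2[0,1]$ satisfy
\[
 |\langle f_j,f_k\rangle|\le2/\dist(I_j,I_k)\le Cq^{-2\max(j,k)}.
\]
Hence, for some $j_0$, the Gram matrix of $(f_j)_{j\ge j_0}$ is at least $1/8$ times the identity.

By Jensen's inequality, the covariance form of $X$ at $f\in L_2[0,1]$ satisfies
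\[
 \int|\langle e^{iy\,\cdot},f\rangle|^2\,Q(dy)\ge\sum_{j\ge j_0}Q(I_j)\,|\langle f_j,f\rangle|^2 .
\]
The minimax principle gives $\lambda_n\ge\frac18\min_{j_0\le j<j_0+n}Q(I_j)\ge C^{-1}q^{-2(\ah+1)n}$. Since $q>1$ is arbitrary, $\log\lambda_n=o(n)$, and hence $\log\ell_n=o(n)$.

Finally, let $X$ be Gaussian and fix $K>0$. For small $\eps$ we have $\lambda_j\ge\eps$ for all $j\le\lceil K|\log\eps|\rceil$. The first inequality in (\ref{cheb}) with $u=\eps^{-2}$ gives $\varphi_2(\eps)\ge\frac12K\log^2\eps-1$. As $K$ is arbitrary, the second claim follows. \hfill$\Box$

\end{document}
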